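# Congestion in Continuous-Time Mean Field Games Is Either Potential or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite-state mean field games where congestion slows the completion of actions, a convex congestion potential makes the population converge under every fixed unichain policy. We ask what happens when congestion is monotone but its marginal effects are not symmetric. For every smooth monotone congestion law, exactly one of two alternatives holds. If the law is symmetric on the attainable loads, the population converges in every network built on it. Otherwise the law is universal: every smooth flow on a closed manifold is reproduced to any accuracy, together with a fast rotation, on an attracting invariant manifold of some network. Two resources with affine delays and an arbitrarily weak one-way interaction thus suffice for chaos, although the stationary equilibrium is unique and no agent changes its policy. We also show that an asymmetry angle $\alpha$ cannot destabilize a network whose cycles have length at most $\pi/\alpha$, and that this threshold is sharp.

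## 1 Introduction

In ride-hailing, charging, and service systems, agents affect one another through the time their actions take. Building on Courcoubetis & Dimakis (2025), Anonymous (2027) studies a mean field game (MFG) whose sojourn times are the gradient of a convex potential. That paper proves convergence of the population under a fixed policy, convergence of best responses to stationary payoffs, and approximate convergence when the two processes run together. The first result justifies the use of stationary payoffs in the other two.

A convex potential makes congestion both monotone and symmetric. Symmetry fails as soon as one road yields to another or one queue spills into its neighbor. Static traffic equilibrium needs only monotonicity (Dafermos, 1980), as do best-response dynamics in population games (Hofbauer & Sandholm, 2009). Non-potential congestion games remain an active subject (Dupont et al., 2026). One might therefore expect symmetry to be a convenience of the proof. We ask: *given the way resources congest one another, what can a population do while following a fixed policy through them?*

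Earlier work provides sufficient conditions and particular counterexamples. Budhiraja et al. (2015) construct Lyapunov functions for nonlinear Markov chains with a Gibbs-type structure. Neumann (2023) and Rybko et al. (2009) exhibit oscillating chains and queueing networks, and nonreciprocity is a familiar source of oscillation in physics (Fruchart & Vitelli, 2026). Converse stability theorems are known for linear feedback (Khong et al., 2024). Chaos in congestion games has been obtained from discrete learning steps (Palaiopanos et al., 2017). Universality is known for competing species (Smale, 1976) and replicator dynamics (Andrade et al., 2021), where the interaction is designed for the target flow. Here the congestion law is given and can be any asymmetric monotone law. Only the network that uses it is designed. Our proof draws on realization on center manifolds (Poláčik, 1991) and on simulation by fast and slow quadratic equations (Vakulenko, 2000; see also the quadratic circuits of Tao, 2016).

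**Contributions.** (i) We prove that symmetry on the attainable loads is necessary and sufficient for convergence in every network. Sufficiency is a small adaptation of Anonymous (2027). (ii) We determine the sharp relation between asymmetry and the cycle length needed for instability. (iii) We prove that every asymmetric law is universal. In particular, it produces any number of coexisting attracting cycles, and attracting sets of positive topological entropy.

## 2 Congestion Laws and Convergence under Symmetry

Fix a population mass $m>0$ and $J$ resources. A load vector $z\in\mathbb R^J_+$ causes delays $c(z)\in\mathbb R^J$. The following assumption holds throughout.

**Assumption 1** (Monotone congestion law). *The map $c$ is $C^\infty$ on a neighborhood of $\mathbb R^J_+$. On $\mathbb R^J_+$, it satisfies $c\ge0$ and $Dc+Dc^\top\succeq0$.*

A *network* consists of a finite set $\mathcal I$, an irreducible stochastic matrix $p$ on $\mathcal I$, base times $b_i>0$, and usage vectors $w_i\in\mathbb R^J_+$. We regard $\mathcal I$ as the state–action pairs visited by a fixed policy. Completion rates $x\in\mathbb R_+^{\mathcal I}$ determine the load, the sojourn times and, by Little's law, the population:

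$$z=\sum_i x_iw_i,\qquad \tau_i(x)=b_i+w_i\cdot c(z),\qquad \mu_i=x_i\tau_i(x).\tag{1}$$

On the simplex $\mathcal M_m=\{\mu\ge0:\sum_i\mu_i=m\}$, the population evolves by

$$\dot\mu_j=\sum_i x_i(\mu)p_{ij}-x_j(\mu).\tag{2}$$

If $c=\nabla C$, these are the fixed-policy dynamics of Anonymous (2027) with potential $G(x)=b\cdot x+C(z)$. The ride-hailing model of that paper has the form (1), with one resource per pickup zone.

**Proposition 2.** *In every network, (1) determines $x$ uniquely and smoothly from $\mu\ge0$, and (2) has exactly one stationary population $\bar\mu\in\mathcal M_m$.*

Since $m=b\cdot x+z\cdot c(z)$, all loads lie in
$$Z_m:=\{z\ge0: z\cdot c(z)<m\}.$$

**Theorem 3** (Convergence under symmetry). *If $Dc$ is symmetric on $Z_m$, then in every network every solution of (2) converges to $\bar\mu$.*

**Remark 4.** Best responses to stationary payoffs do not need symmetry. The bound $M_{\rm BR}(\nu(t))\le e^{-t}M_{\rm BR}(\nu(0))$ on the best-response gap in Anonymous (2027, Theorem 8) holds for all sojourn times of the form (1); see Appendix A.3.

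## 3 Local Stability and Cycle Length

A small example shows that the physical dynamics behave differently.

**Example 5.** Let agents move around $\mathbb Z_{12}$ by $j\to j+1$, with $m=30$ and $\tau_j=\frac12+x_j+x_{j-3}$. This law is monotone, and the stationary rates are $\bar x_j=1$. The Fourier mode $e^{2\pi\mathrm i j/12}$ of the linearization has eigenvalue
$$\frac{e^{-\mathrm i\pi/6}-1}{7/2-\mathrm i},\qquad\text{with real part }\frac{7\sqrt3-12}{53}>0.$$

For $0<\alpha<\pi/2$, say that $c$ has *asymmetry angle at most $\alpha$* if
$$|\operatorname{Im}\,v^*Dc(z)v|\le\tan\alpha\;\operatorname{Re}\,v^*Dc(z)v\qquad(z\in Z_m,\ v\in\mathbb C^J).$$

**Theorem 6** (Sharp cycle-length threshold). *(i) Suppose $c$ has asymmetry angle at most $\alpha$, and every simple directed cycle of $p$ has length at most $\pi/\alpha$. Then $\bar\mu$ is locally exponentially stable. (ii) For every integer $n>\pi/\alpha$, there are a law of asymmetry angle at most $\alpha$ and a network consisting of one $n$-cycle whose stationary population is unstable.*

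Weak asymmetry therefore preserves local stability on short routes. We next allow routes of any length.

## 4 Universality without a Potential

Let $\psi$ be a smooth flow on a closed manifold $M$, that is, a compact manifold without boundary, possibly disconnected. Write $S^1=\mathbb R/2\pi\mathbb Z$. A *change of clock* multiplies the vector field in (2) by a smooth positive function, and so preserves its orbits.

**Definition 7.** A network *realizes $\psi$ with accuracy $\epsilon_0$* if there are a $C^1$ embedding $\iota:M\times S^1\to\mathcal M_m$, a change of clock, and $T\in\{2\pi,4\pi,\dots\}$ with the following properties. The image of $\iota$ is invariant and asymptotically stable under (2). In the new clock, the flow $\phi$ of (2) is such that $\iota^{-1}\phi_t\iota$ is within $C^1$ distance $\epsilon_0$ of
$$(\xi,\theta)\longmapsto(\psi_{t/T}(\xi),\ \theta+t)\qquad\text{for all }0\le t\le T.$$

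**Theorem 8** (Universality of asymmetric congestion). *Suppose $Dc$ is not symmetric at some point of $Z_m$. Then every smooth flow on every closed manifold is realized, with any prescribed accuracy, by some network.*

The law and the mass are fixed before the flow is chosen. For example, the theorem applies to
$$c(z_1,z_2)=(z_1+az_2,\ z_2)$$
for every $m>0$ and every $0<a<2$, whereas Theorem 3 applies at $a=0$.

The network consists of many long rings. Asymmetry amplifies a traveling density wave, and we tune one ring per frequency so that amplification balances damping. Asymmetry also lets a ring respond to a wave without acting on it, or act on it without responding, to leading order. Rings of this second kind multiply two waves and feed the product into a third. These products suffice to simulate a polynomial vector field.

**Corollary 9.** *Every solution of (2) converges in every network if and only if $Dc$ is symmetric on $Z_m$. If symmetry fails, the following hold.*

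*(i) For every $k$, some network has at least $k$ asymptotically stable nonconstant periodic orbits.*

*(ii) Some network has an asymptotically stable compact invariant set with positive topological entropy.*

*(iii) There is an MFG with sojourn times (1) and a unique stationary equilibrium in which the population-convergence conclusions of Anonymous (2027, Theorems 7, 11(ii), and 13) fail on an open set of initial populations.*

**Concluding Remarks.** A potential is exactly what a convergence theorem needs in order to hold for all networks built on a monotone law. Without one, an equilibrium can be unique and learnable from stationary payoffs while the population never approaches it. Our networks are large, and their attracting sets lie close to the stationary population. We do not bound the size needed for chaos or the reward that oscillations can cost.

## A Proofs and Technical Details for Section 2

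### A.1 Proof of Proposition 2: completion rates

The map $\tau$ is monotone. Put $\Theta(x)=(x_i\tau_i(x))_i$. If $\Theta(x)=\Theta(x')=\mu$, the three vectors have the same support, and
$$0\le(x-x')\cdot(\tau(x)-\tau(x'))=-\sum_{\mu_i>0}\mu_i\frac{(x_i-x_i')^2}{x_ix_i'}.$$
Thus $\Theta$ is injective. If $D\Theta(x)v=0$, then $v_i=0$ wherever $x_i=0$, and $\sum_{x_i>0}\tau_iv_i^2/x_i+v\cdot D\tau\,v=0$. Hence $v=0$, and $\Theta$ has smooth local inverses.

Since $\Theta_i(x)\ge b_ix_i$, the map is proper. It preserves supports, so the image of the open orthant is both open and closed in the open orthant. By properness, $\Theta$ maps the closed orthant onto itself.

Let $\rho>0$ be the invariant distribution of $p$. Stationarity means $x=s\rho$ for some $s>0$. The mass $s\rho\cdot\tau(s\rho)$ increases strictly from $0$ to $\infty$, so exactly one $s$ gives mass $m$. ∎

### A.2 Proof of Theorem 3: convergence under symmetry

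We use the Lyapunov function of Anonymous (2027, Proposition 6). Since $c$ is nonnegative and monotone, $Z_m$ is star-shaped about $0$. By symmetry, $C(z)=\int_0^1z\cdot c(sz)\,ds$ satisfies $\nabla C=c$ on $Z_m$. For $\mu>0$, put $h_i=x_i/\rho_i$ and
$$V(\mu)=\sum_i\mu_i\log h_i-b\cdot x-C(z).$$
Equation (1) gives $dV=\sum_i\log h_i\,d\mu_i$. Therefore
$$\dot V=\sum_{i,j}x_ip_{ij}\log\frac{h_j}{h_i}\le\sum_{i,j}\rho_ip_{ij}(h_j-h_i)=0.$$
Equality forces $h$ to be constant, and hence $\mu=\bar\mu$.

The rates $1/\tau_i$ lie in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ on $\mathcal M_m$. Thus $\dot\mu\ge\lambda_-p^\top\mu-\lambda_+\mu$, which gives $\mu(t+1)\ge e^{-\lambda_+}e^{\lambda_-p^\top}\mu(t)$. By irreducibility, the trajectory stays in a compact subset of $\{\mu>0\}$ for $t\ge1$. LaSalle's principle completes the proof. ∎

### A.3 Proof of Remark 4: policy dynamics

In the notation of Anonymous (2027, Section 4), $\nu_\pi=\chi_\pi\tau^\pi(\chi)$ and $H_\pi=r^\pi/\tau^\pi$. The policy sojourn times $\tau^\pi$ again have the form (1), so $\chi$ is smooth in $\nu$. If $D$ is their Jacobian in $\chi$, then
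$$\dot\nu\cdot\frac{d}{dt}\log H=-\dot\chi\cdot D\dot\chi-\sum_\pi\frac{\chi_\pi}{\tau^\pi}(D\dot\chi)_\pi^2\le0.$$
The Hofbauer–Sandholm envelope calculation, equations (40)–(41) of Anonymous (2027), gives $\dot M_{\rm BR}=\dot\nu\cdot\frac d{dt}\log H-M_{\rm BR}$ almost everywhere, without using symmetry. Hence $\dot M_{\rm BR}\le-M_{\rm BR}$. ∎

## B Proofs and Technical Details for Section 3

The proof adds two phase bounds, as in small-phase arguments in control (Wang et al., 2018). The bound for Markov cycles is classical; compare Dmitriev & Dynkin (1946) and Ohga et al. (2023).

*Proof of Theorem 6.* (i) Let $A=Dc(\bar z)$ at the stationary load. Consider an eigenvalue $s$ of the linearization on $\mathcal M_m$. Write the perturbation of $x_i$ in its eigenvector as $\bar x_ih_i$, and put $v=\sum_i\bar x_ih_iw_i$. Then
$$s\,\delta\mu_i=\sum_j\bar x_jp_{ji}(h_j-h_i),\qquad \delta\mu_i=\bar\mu_ih_i+\bar x_i\,w_i^\top Av.$$
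Multiplying by $h_i^*$ and summing gives $s\mathcal D=-\mathcal E$, where
$$\mathcal D=\sum_i\bar\mu_i|h_i|^2+v^*Av,\qquad \mathcal E=\sum_{i,j}\bar x_jp_{ji}\,h_i^*(h_i-h_j).$$
We have $\mathcal D\ne0$ and $|\arg\mathcal D|<\alpha$. If $h$ were constant, $\sum_i\delta\mu_i=0$ would give $\mathcal D=0$. Hence
$$\operatorname{Re}\mathcal E=\tfrac12\sum_{i,j}\bar x_jp_{ji}|h_i-h_j|^2>0.$$

The circulation $(\bar x_jp_{ji})$ is a nonnegative combination of simple cycles, and loops contribute nothing to $\mathcal E$. By the discrete Fourier transform, a cycle of length $n\ge2$ contributes a nonnegative combination of the numbers $1-e^{-2\pi\mathrm ik/n}$, $0<k<n$. Their arguments have modulus at most $\pi/2-\pi/n\le\pi/2-\alpha$. Thus $|\arg(\mathcal E/\mathcal D)|<\pi/2$, and $\operatorname{Re}s<0$.

(ii) Here $n\ge3$. Take the cycle $j\to j+1$ on $\mathbb Z_n$, with $J=n$, $b_j=1$, and $w_j$ the $j$th unit vector. Let $S$ be the real skew circulant matrix with eigenvalues $\pm\mathrm i$ on $(e^{\pm2\pi\mathrm ij/n})_j$ and zero on the other Fourier modes. For $K,\varepsilon>0$ and $\bar x=m/(2n)$, define
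$$g(y)=\bar x\mathbf 1+K^{-1}\big[(I+\tan\alpha\,S)(y-\mathbf 1)+\varepsilon\log y\big],\qquad y\in(0,\infty)^n.$$
This map is strongly monotone. If $g(y)$ is bounded, then $y$ is bounded, and then so is $\log y$. Thus $g$ is a proper injective local diffeomorphism, and hence a diffeomorphism onto $\mathbb R^n$.

The matrices $Dg$ satisfy the angle bound $\alpha$, and inversion preserves this bound. Therefore $c=g^{-1}$ is an admissible law. The stationary rates are $\bar x\mathbf 1$, with $\tau_j=2$. The mode $e^{2\pi\mathrm ij/n}$ has eigenvalue
$$\frac{e^{-2\pi\mathrm i/n}-1}{2+\bar xK/(1+\varepsilon+\mathrm i\tan\alpha)}.$$
As $K\to\infty$ and $\varepsilon\to0$, its argument tends to $-\pi/2-\pi/n+\alpha\in(-\pi/2,0)$. Its real part is then positive. ∎

## C Proofs and Technical Details for Section 4

We first simulate $\psi$ by quadratic equations for wave amplitudes. We then build a network whose density waves obey those equations.

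### C.1 Invariant manifolds

A compact invariant $C^1$ manifold of a flow or diffeomorphism is *normally attracting* if the derivative of some forward iterate has the following property at every point. The map it induces on the normal quotient space has norm smaller than both $1$ and the least expansion of a unit tangent vector. We use three standard results.

**(F1) Persistence** (Hirsch et al., 1977, Theorem 4.1). After a $C^1$-small perturbation, a closed normally attracting manifold is replaced by a normally attracting manifold with a $C^1$-close embedding. The new manifold is asymptotically stable and is the largest invariant set in a fixed neighborhood.

If $\iota$ is close to the original embedding $\iota_0$ and $\pi$ is a $C^1$ left inverse of $\iota_0$, then $\iota^{-1}=(\pi\iota)^{-1}\pi$ on the image of $\iota$. So $C^1$-close maps that preserve the respective manifolds induce $C^1$-close maps on them.

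**(F2) Slow manifolds** (Fenichel, 1979, Theorem 9.1). Let a smooth family of vector fields, with parameter $\kappa$, have a $d$-dimensional manifold of equilibria at $\kappa=0$. Suppose all but $d$ eigenvalues at each of its points have negative real part. Every compact piece then continues, $C^3$-smoothly in the point and in $\kappa$, to a locally invariant manifold. Its normal directions contract at a rate bounded away from zero.

**(F3) Center manifolds** (Kuznetsov, 2004, Sections 5.1–5.2). Let a smooth family, with parameter $\delta$, have at $\delta=0$ an equilibrium with no eigenvalue in the open right half-plane. The system extended by $\delta'=0$ has a locally invariant $C^4$ manifold tangent to its center subspace. Locally, the family is topologically equivalent to the product of its restriction to this manifold and a linear contraction.

### C.2 Resonant quadratic fields

Let $\Omega=\{1,\dots,K\}$. For $\zeta\in\mathbb C^\Omega$, write $\zeta_{-k}=\bar\zeta_k$ and $R_\theta\zeta=(e^{\mathrm ik\theta}\zeta_k)_k$. A *resonant field* has the form
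$$F_k(\zeta)=\lambda_k\zeta_k+\sum_{\substack{j,l\in\pm\Omega\\ j+l=k}}C_{jl}\zeta_j\zeta_l,\qquad C_{jl}=C_{lj}.\tag{3}$$
Its flow $\phi^F$ commutes with $R_\theta$.

**Lemma 10.** *For every smooth flow $\psi$ on a closed manifold $M$, there are a resonant field $F$, a $C^1$ flow $\tilde\psi$ on $M$, and an embedding $\iota_0:M\times S^1\to\mathbb C^\Omega$ with normally attracting image, such that*
$$R_s\phi^F_t\iota_0(\xi,\theta)=\iota_0(\tilde\psi_t\xi,\theta+s).$$
*The flow $\tilde\psi_t$ can be taken arbitrarily $C^1$-close to $\psi_t$, uniformly for $0\le t\le1$.*

*Proof.* Embed $M$ in $\mathbb R^d$. Extend its vector field to a tubular neighborhood, adding a normal contraction strong enough to make $M$ normally attracting. By $C^1$ polynomial approximation and (F1), we may work instead with a normally attracting copy of $M$ for a real polynomial system
$$\xi_j'=P_j(\xi)=\sum_{|\nu|\le D}P_{j\nu}\xi^\nu,$$
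where $\nu$ denotes a multi-index.

*Frequencies.* For a large integer $B$, put $K=B^{d+3}$ and
$$\omega_j=B^j\quad(1\le j\le d),\qquad k_\nu=B^{d+1}+\nu\cdot\omega,\qquad k'_\nu=B^{d+2}+2\nu\cdot\omega.$$
Call the $\omega_j$, and the $k_\nu,k'_\nu$ with $1\le|\nu|\le D$, *signals*. Call the other elements of $\Omega$ *carriers*.

For large $B$, integer combinations of $B,\dots,B^{d+2}$ with bounded coefficients are equal only if their coefficients agree. Hence the signals are distinct, and the following are carriers for all $j$ and $|\nu|\le D$:
$$2\omega_j,\qquad k_0,\qquad k_0',\qquad k'_\nu-k_\nu,\qquad k'_\nu-\omega_j.$$

Every carrier $k\ge3$ is a sum $k^-+k^+$ of two smaller carriers. If $k\le B$, use $1+(k-1)$. If $k>B$, there are at least $B$ ordered splittings. Each signal spoils at most two, and the number of signals does not depend on $B$.

*Equations.* For the carriers, set
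$$\zeta_1'=\zeta_1-\zeta_{-1}\zeta_2,\qquad \zeta_2'=3(\zeta_1^2-\zeta_2),\qquad \zeta_k'=\zeta_{k^-}\zeta_{k^+}-\zeta_k\quad(k\ge3).$$
For each $\nu\ne0$, choose $j$ with $\nu_j\ge1$ and set
$$\zeta_{k_\nu}'=\zeta_{k_\nu-\omega_j}\zeta_{\omega_j}-\zeta_{k_\nu},\qquad \zeta_{k'_\nu}'=\zeta_{k'_\nu-k_\nu}\zeta_{k_\nu}-\zeta_{k'_\nu}.$$
Finally, for a small $\kappa>0$, set
$$\zeta_{\omega_j}'=\zeta_{2\omega_j}\zeta_{-\omega_j}-\zeta_{\omega_j}+\kappa\sum_{|\nu|\le D}P_{j\nu}\,\zeta_{k'_\nu}\zeta_{\omega_j-k'_\nu}.$$
All these equations have the form (3).

*Attraction.* The carrier equations are autonomous and have the circle of equilibria $\zeta_k=e^{\mathrm ik\theta}$. At $\theta=0$, their linearization is block triangular. The real and imaginary parts of $(\zeta_1,\zeta_2)$ give the blocks
$$\begin{pmatrix}0&-1\\6&-3\end{pmatrix},\qquad\begin{pmatrix}2&-1\\6&-3\end{pmatrix}.$$
The first is stable, the second has eigenvalues $0$ and $-1$, and the remaining eigenvalues are $-1$. Thus the circle attracts exponentially, at a rate independent of $\kappa$.

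Restrict to the invariant affine space where all carriers equal $1$. At $\kappa=0$, it contains the equilibria
$$\zeta_{\omega_j}=\xi_j,\qquad \zeta_{k_\nu}=\zeta_{k'_\nu}=\xi^\nu\qquad(\xi\in\mathbb R^d).$$
The linearization is again triangular. It has $d$ zero eigenvalues, and the others are $-1$ or $-2$. By (F2), there is a slow manifold over a large ball, with coordinates $\xi_j=\operatorname{Re}\zeta_{\omega_j}$. On it, $\xi'=\kappa(P(\xi)+O(\kappa))$ in $C^1$. By (F1), this equation has a normally attracting copy $\iota_1(M)$ of $M$.

Put $\iota_0(\xi,\theta)=R_\theta\iota_1(\xi)$. This is an embedding because $\zeta_1=e^{\mathrm i\theta}$. The normal linearization along its image is block triangular. The block inside the slow manifold satisfies the normal attraction bound by construction. The other blocks contract at rates of order one, while the tangential rates are $O(\kappa)$. Off-diagonal blocks add only factors polynomial in time. The image is therefore normally attracting for small $\kappa$. Dividing the field by $\kappa$ gives $F$. ∎

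### C.3 Networks near an asymmetric load

Assume the hypothesis of Theorem 8. Dividing $\mu$, $b$, $c$, and time by $m$, we may take $m=1$. For an interior point $\bar z\in Z_1$, write
$$A=Dc(\bar z),\qquad S=I+\bar z\bar z^\top A,\qquad N=AS^{-1}.$$
The inverse exists because $\det S=1+\bar z\cdot A\bar z\ge1$.

**Lemma 11.** *There are an interior point $\bar z\in Z_1$ and vectors $e,e_{\rm in},e_{\rm out}\in\mathbb C^J$ such that*
$$\operatorname{Im}e^*Ne=1,\qquad e_{\rm in}^*Ne=e^*Ne_{\rm out}=1,\qquad e_{\rm out}^*Ne=e^*Ne_{\rm in}=0.\tag{4}$$

*Proof.* By continuity, $Dc$ is asymmetric on an open ball in $Z_1$. At some point $\bar z$ of this ball, $A+A^\top\ne0$ or $A^\top\bar z\ne0$. Otherwise $\partial_k\partial_jc_i$ would be antisymmetric in $(i,j)$ and symmetric in $(j,k)$, hence zero. Then $Dc$ would be constant on the ball, and $Dc^\top z=0$ there would force $Dc=0$.

At such a point, $S^\top NS=A+(A^\top\bar z)(A^\top\bar z)^\top$. Since $A+A^\top\succeq0$, the symmetric part $N_+$ and the skew part $N_-$ of $N$ are both nonzero. Choose a real $v$ with $v\cdot N_+v\ne0$ and $N_-v\ne0$. As $v\cdot N_-v=0$, the vectors $N_+v$ and $N_-v$ are independent.

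Independence is the nonvanishing of a polynomial minor, so $Ne$ and $N^\top e$ are independent for a dense set of $e\in\mathbb C^J$. The set $\{\operatorname{Im}e^*Ne>0\}$ is open, and it is nonempty because $N_-\ne0$. Take $e$ in both sets and rescale it. Then choose $e_{\rm in},e_{\rm out}$ dual to $Ne,N^\top e$. ∎

Fix these choices. Let $Q$ be an irreducible Markov generator on $\mathcal I$ with uniform invariant distribution, and let $\langle\cdot\rangle$ denote the uniform average. Let $f:\mathcal I\to\mathbb R^J$ satisfy $\langle f\rangle=0$. For $\bar\lambda>\max_i|Q_{ii}|$, define
$$p=I+Q/\bar\lambda,\qquad w_i=\bar z+\varepsilon f_i,\qquad b_i=1-w_i\cdot c(\bar z).\tag{5}$$
This is a network whenever $\varepsilon\|f\|_\infty$ is small. Its stationary population is uniform. Write $\mu_i=(1+q_i)/|\mathcal I|$, so that $\langle q\rangle=0$.

**Lemma 12.** *After a change of clock, the dynamics of (5) have the expansion*
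$$q'=Q^\top\Big[q-\varepsilon^2(1+q)\,f\cdot N_\varepsilon\langle fq\rangle+\varepsilon^3E(q)\Big]+O(|q|^3)\tag{6}$$
*at $q=0$, where $N_\varepsilon=(I+\varepsilon^2N\langle ff^\top\rangle)^{-1}N$. The term $E$ is homogeneous quadratic. For small $\varepsilon$, it satisfies $\|E(q)\|_\infty\le C_0\|q\|_\infty^2$, with $C_0$ depending only on $c$, $\bar z$, and a bound for $\|f\|_\infty$.*

*Proof.* Define two functions of the load:
$$\sigma=1+\bar z\cdot(c(z)-c(\bar z)),\qquad v=(c(z)-c(\bar z))/\sigma.$$
We have $\sigma\ge1-\bar z\cdot c(\bar z)>0$ and $\tau_i=\sigma(1+\varepsilon f_i\cdot v)$. Multiplying (2) by $\bar\lambda\sigma$ gives
$$q'=Q^\top X,\qquad X=\frac{1+q}{1+\varepsilon f\cdot v}.$$
Put $y=\varepsilon\langle fX\rangle$. The mass constraint reads $\langle X\rangle+y\cdot v=1$, and the load satisfies $\sigma z=\bar z\langle X\rangle+y$. Therefore
$$\sigma z-\bar z=y-\bar z\,(y\cdot v).$$
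At $(z,y)=(\bar z,0)$, the $z$-derivative of the difference between the two sides is $S$. The implicit function theorem gives $v=\Psi(y)$ near $0$, with $\Psi(0)=0$ and $D\Psi(0)=N$. The smooth map $\Psi$ depends only on $c$ and $\bar z$.

Let subscripts $1$ and $2$ denote the terms of degree one and two in $q$. Then
$$X_1=q-\varepsilon f\cdot v_1,\qquad X_2=-\varepsilon q\,f\cdot v_1-\varepsilon f\cdot v_2+\varepsilon^2(f\cdot v_1)^2.$$
The equation $v_1=\varepsilon N\langle fX_1\rangle$ gives $v_1=\varepsilon N_\varepsilon\langle fq\rangle$. Next,
$$v_2=\varepsilon N\langle fX_2\rangle+\tfrac12D^2\Psi(0)[y_1,y_1],\qquad y_1=O(\varepsilon\|q\|_\infty),$$
so $v_2=O(\varepsilon^2\|q\|_\infty^2)$. Substituting and using $Q^\top\mathbf 1=0$ proves (6). ∎

### C.4 Realizing resonant fields by rings

**Lemma 13.** *Let $F$ be a resonant field (3). There are a smooth family of networks (5), indexed by $\delta$ near $0$, and linear coordinates $(\zeta,q^{\rm s})$ on $\{\langle q\rangle=0\}$, smooth in $\delta$, with the following properties.*

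*(i) The linear part of (6) is $\zeta_k'=(\mathrm ik+\delta\lambda_k)\zeta_k$ for $k\in\Omega$, together with an exponentially stable equation for $q^{\rm s}$.*

*(ii) At $\delta=0$ and $q^{\rm s}=0$, write the quadratic part of $\zeta_k'$ symmetrically as $\sum_{j,l\in\pm\Omega}\tilde C^k_{jl}\zeta_j\zeta_l$. The family can be chosen so that $\tilde C^k_{jl}$ is arbitrarily close to $C_{jl}$ whenever $j+l=k$.*

*Proof. The network.* For $\beta\in\mathbb C^\Omega$, put $\beta_{-k}=\bar\beta_k$. The monomials $\beta_j\beta_l$ for distinct unordered pairs $\{j,l\}$ are linearly independent functions of $\beta$. Their vectors of values therefore span all symmetric arrays. Treating each $k$ separately, we obtain a finite set $\mathcal G$ and vectors $\beta_r,\gamma_r\in\mathbb C^\Omega$, $r\in\mathcal G$, such that
$$\frac{k^2}{2jl}\sum_{r\in\mathcal G}\gamma_{r,k}\beta_{r,j}\beta_{r,l}=C_{jl}\qquad(j+l=k\in\Omega).\tag{7}$$

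Take one ring for each $r\in\mathcal R=\Omega\sqcup\mathcal G$. Each ring has $n>3K$ equally spaced sites $\theta\in S^1$. Under $Q$, an agent on ring $r$ advances one site at rate $(1+\varepsilon^2s_r)n/(2\pi)$. It also jumps at rate $\varepsilon^2$ to a uniformly chosen site of the whole network. Set $s_r=0$ for $r\in\mathcal G$.

Write $q(r,\theta)=\sum_{k\bmod n}q_{r,k}e^{-\mathrm ik\theta}$. On functions of mean zero, $Q^\top$ multiplies $q_{r,k}$ by
$$\ell_{r,k}=(1+\varepsilon^2s_r)\frac n{2\pi}\big(e^{2\pi\mathrm ik/n}-1\big)-\varepsilon^2.$$
Define the usage profile by
$$f(r,\theta)=|\mathcal R|^{1/2}\sum_{k\in\pm\Omega}\bar d_{r,k}e^{-\mathrm ik\theta},\qquad d_{r,-k}=\bar d_{r,k},$$
where, for $k\in\Omega$,
$$d_{r,k}=\begin{cases}\sqrt{g_k/k}\;e,&r=k,\\ 0,&r\in\Omega\setminus\{k\},\\ \mathrm i\eta k^{-1/2}\big(\gamma_{r,k}e_{\rm out}-\bar\beta_{r,k}e_{\rm in}\big),&r\in\mathcal G.\end{cases}$$
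Here $\eta>0$ is small, and $g_k,s_k$ are real tuning parameters. The norm $\|f\|_\infty$ is bounded independently of $n$ and $\varepsilon$, and $\langle ff^\top\rangle$ does not depend on $n$.

Put $Y(q)=\sum_r\sum_{k\in\pm\Omega}d_{r,k}q_{r,k}=|\mathcal R|^{1/2}\langle fq\rangle$. For $k\in\pm\Omega$, equation (6) becomes, up to cubic terms,
$$q_{r,k}'=\ell_{r,k}\Big[q_{r,k}-\varepsilon^2d_{r,k}^*N_\varepsilon Y(q)-\varepsilon^2\sum_{j\in\pm\Omega}\big(d_{r,j}^*N_\varepsilon Y(q)\big)q_{r,k-j}+\varepsilon^3E(q)_{r,k}\Big].\tag{8}$$

*The spectrum.* In the linearization, modes with $k\notin\pm\Omega$ decouple. Their eigenvalues $\ell_{r,k}$ have real part at most $-\varepsilon^2$.

Put $h=1/(n\varepsilon^2)$. The linearization on the modes $k\in\pm\Omega$ is a matrix of fixed size,
$$\operatorname{diag}(\mathrm ik)+\varepsilon^2\mathsf M(\varepsilon,h,\eta,g,s).$$
The matrix $\mathsf M$ extends smoothly to real $(\varepsilon,h)$ near $(0,0)$, because $\frac n{2\pi}(e^{2\pi\mathrm ik/n}-1)-\mathrm ik$ is analytic in $1/n=h\varepsilon^2$ and vanishes at $0$. At $\varepsilon=h=0$, the diagonal block of $\mathsf M$ at frequency $k$ is
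$$\mathsf M^k_{rr'}=(-1+\mathrm iks_r)\mathbf 1_{r=r'}-\mathrm ik\,d_{r,k}^*Nd_{r',k}.\tag{9}$$
The numbers $\mathrm ik$ are distinct. A smooth change of basis $I+O(\varepsilon^2)$ therefore separates the linearization into blocks $\mathrm ikI+\varepsilon^2\widetilde{\mathsf M}^k$, where $\widetilde{\mathsf M}^k$ is smooth and equals $\mathsf M^k$ at $\varepsilon=h=0$ (Kato, 1966, Chapter II). The blocks at $k$ and $-k$ are conjugate.

When also $\eta=0$, the matrix (9) is diagonal. For $k\in\Omega$, equation (4) shows that its entry at $r=k$ is
$$\Lambda_k=(g_k-1)+\mathrm i\,(ks_k-g_k\operatorname{Re}e^*Ne).\tag{10}$$
Every other diagonal entry has real part $-1$. Near the values of $(g,s)$ at which all the expressions (10) vanish, $\Lambda_k$ continues to a simple eigenvalue of $\widetilde{\mathsf M}^k$. This eigenvalue and its eigenvectors are smooth in all parameters, and the other eigenvalues keep negative real part.

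The map $(g,s)\mapsto\Lambda\in\mathbb C^\Omega$ in (10) is an affine bijection. By the implicit function theorem, we can choose $(g,s)$ smoothly in $(\varepsilon,h,\eta,\Lambda)$ to give $\Lambda$ any small prescribed value. Once $\eta,\varepsilon,n$ are fixed, we set $\Lambda_k=\delta\lambda_k/\varepsilon^2$. This proves (i).

*The quadratic coefficients.* Take $\Lambda=0$. Let $U^k$ and $W^k$ be right and left eigenvectors of the linearization for the eigenvalue $\mathrm ik$, $k\in\Omega$. Normalize them so that the $(k,k)$ coordinate of $U^k$ is $1$ and $W^kU^k=1$. Let $U^{-k}$ be the conjugate eigenfunction.

Consider their limits at $\varepsilon=h=0$. These are supported at frequency $k$ and are null vectors of (9). Their coordinates $U^k_r,W^k_r$ vanish for $r\in\Omega\setminus\{k\}$, and $Y(U^k)=e/\sqrt k+O(\eta)$. For $r\in\mathcal G$, row $r$ and column $r$ of (9), together with (4), give
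$$d_{r,k}^*NY(U^k)=\frac{\mathrm i}kU^k_r,\qquad U^k_r=\eta\beta_{r,k}+O(\eta^2),\qquad W^k_r=\eta\gamma_{r,k}+O(\eta^2).\tag{11}$$
By conjugation, the first two identities also hold for $k<0$.

Substitute $q=\sum_{j\in\pm\Omega}\zeta_jU^j$ in the quadratic part of (8), apply $W^k$, divide by $\varepsilon^2$, and let $\varepsilon,h\to0$. The contribution of $E$ is $O(\varepsilon)$, since Fourier coefficients are bounded by the supremum norm and $\ell_{r,k}\to\mathrm ik$. An ordered pair $(j,l)$ with $j+l=k$ contributes the coefficient
$$-\mathrm ik\sum_rW^k_r\,\big(d_{r,j}^*NY(U^j)\big)\,U^l_r.$$
A ring $r\in\Omega$ could contribute only if $r=k=|j|=|l|$, which contradicts $j+l=k$. By (11), the coefficient is therefore
$$\eta^3\,\frac kj\sum_{r\in\mathcal G}\gamma_{r,k}\beta_{r,j}\beta_{r,l}+O(\eta^4).$$
Since $\frac12(k/j+k/l)=k^2/(2jl)$, symmetrizing and using (7) gives $\eta^3(C_{jl}+O(\eta))$.

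Fix $\eta$ small. Then take $\varepsilon$ small and $n\ge\varepsilon^{-3}$, so that $h$ is also small. Using $\varepsilon^2\eta^3\zeta$ as the new coordinate proves (ii). ∎

### C.5 Proof of Theorem 8: universality

Choose $F$ and $\iota_0$ by Lemma 10, with error less than $\epsilon_0/2$. Fix a compact neighborhood $\mathcal K$ of the image of $\iota_0$ on which $\phi^F_t$ exists for $0\le t\le1$. Apply Lemma 13, and let $\tilde F$ be the resonant field with coefficients $\lambda_k$ and $\tilde C^{j+l}_{jl}$. We may take $\tilde F$ as close to $F$ as we wish. From now on, only $\delta$ varies.

By (F3), the family has a center manifold $q^{\rm s}=O(|\zeta|^2+\delta^2)$. Restrict to it and replace $\zeta$ by $\delta\zeta$, with $\delta>0$. The equations become
$$\zeta_k'=\mathrm ik\zeta_k+\delta\Big(\lambda_k\zeta_k+\sum_{j,l}\tilde C^k_{jl}\zeta_j\zeta_l\Big)+O(\delta^2),$$
where the error is measured in $C^1$ on bounded sets.

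In the rotating frame $\zeta=R_tu$, this reads $u'=\delta\hat F(u,t)+O(\delta^2)$. The term $u_ju_l$ in $\hat F_k$ carries the factor $e^{\mathrm i(j+l-k)t}$. Thus $\hat F$ is $2\pi$-periodic in $t$ with mean $\tilde F$. The averaging substitution
$$u=\tilde u+\delta\int_0^t\big(\hat F(\tilde u,t')-\tilde F(\tilde u)\big)\,dt'$$
is $O(\delta)$-close to the identity. It gives $\tilde u'=\delta\tilde F(\tilde u)+O(\delta^2)$, again in $C^1$.

Set $\delta=1/T$, where $T$ is a large multiple of $2\pi$. Apply Gronwall's inequality to the averaged equation and its variational equation. It follows that
$$\sup_{0\le t\le T}\big\|\phi_t-R_t\phi^F_{t/T}\big\|_{C^1(\mathcal K)}\tag{12}$$
can be made arbitrarily small, by first taking $\tilde F$ close to $F$ and then taking $T$ large.

Since $R_T$ is the identity, $\phi_T$ is $C^1$-close to $\phi^F_1$. By (F1), it has an asymptotically stable invariant manifold $\Sigma=\iota(M\times S^1)$, with $\iota$ close to $\iota_0$. For small $|t|$, the set $\phi_t(\Sigma)$ is also $\phi_T$-invariant and lies in the isolating neighborhood. Hence $\phi_t(\Sigma)\subseteq\Sigma$, and $\Sigma$ is invariant under the flow.

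In the original coordinates, $\Sigma$ lies within $O(\delta)$ of $\bar\mu$. The product structure in (F3) therefore makes it asymptotically stable in $\mathcal M_m$. Finally, (12), the remark after (F1), and Lemma 10 give the estimate in Definition 7. The estimate is uniform in $t$ because the maps $R_s\phi^F_{t'}$, with $s\in S^1$ and $0\le t'\le1$, form a compact family. ∎

### C.6 Proof of Corollary 9: cycles and chaos

(i) Apply Theorem 8 to a manifold $M$ consisting of $k$ points. We obtain $k$ asymptotically stable invariant circles. On each, $\phi_\pi$ is close to a half-turn, so the circle contains no equilibrium and is a periodic orbit. Together with Theorem 3, this also proves the stated equivalence.

(ii) Let $\psi$ be the unit-speed suspension of a hyperbolic automorphism of $\mathbb T^2$. Lift the realized flow to the infinite cyclic cover $\mathbb T^2\times\mathbb R\times S^1$. Let $H$ be the real coordinate, and let $\Delta$ be the deck transformation that raises $H$ by one. For small $\epsilon_0$, we have $H\circ\phi_T-H\ge1/2$.

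The $C^1$ function $\tilde H=T^{-1}\int_0^TH\circ\phi_t\,dt$ then increases along the flow at rate at least $1/(2T)$, and $\tilde H\circ\Delta=\tilde H+1$. Its zero set is a compact manifold that meets every orbit once. It is therefore a deformation retract of the cover, and it projects to a global cross-section.

The return map acts on first homology as $\Delta^{-1}$, which has an eigenvalue of modulus greater than one. The entropy of a continuous self-map of a compact manifold is at least the logarithm of its spectral radius on first homology (Manning, 1975). The return map, and hence the flow in either clock, has positive entropy.

(iii) Regard a network from (i) as an MFG with state space $\mathcal I$, one action, transition matrix $p$, and unit rewards. Its stationary equilibrium is unique by Proposition 2. There is only one policy, so the revision terms in equations (14) and (17) of Anonymous (2027) cancel. Both systems reduce to (2) for every revision parameter. Populations in the open basin of a periodic orbit have that orbit as their limit set, and the orbit has positive distance from $\bar\mu$. ∎
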